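# Estimating explainable variance under arbitrary stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explainable variance tells neuroscientists how well any model could predict a noisy neural response. The shuffle estimator of Benjamini and Yu uses a symmetry of the noise to remove the bias that noise correlations cause. Its accuracy, like that of its competitors, has been guaranteed only when the dependence in the noise decays.

We show that the symmetry alone is enough. Consider a fixed presentation order of length $T$, with a fixed number of repeats per image, in which the repeats occur at a number of different lags proportional to $T$. Almost all orders have this property. We construct an estimator of the signal variance whose mean squared error has the optimal order $1/T$, uniformly over all strictly stationary noise with bounded fourth moment. No mixing, ergodicity, spectral density or normality is assumed, and the accompanying confidence intervals need no noise moments. The estimator combines many shuffles through a ridge regression, and its nonlinearity cannot be avoided. More generally, consistent estimation is possible for every design that stays away from its own time shifts, and is impossible for a schedule of fixed length repeated with new images.

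*Key words:* Explainable variance, minimax rate, noise ceiling, random effects, shuffle estimator, stationarity.

## 1. Introduction

Encoding models predict brain activity from a stimulus and are judged by their accuracy on new data. Much of a recording has nothing to do with the stimulus, so even a perfect model makes errors. Accuracy is therefore reported next to the *explainable variance*, or noise ceiling: the share of the variance of the averaged responses that is due to the stimulus.

This share is estimated by showing each image several times and measuring how well the repeats agree. In functional MRI (fMRI), repeats can also agree because the noise is dependent. Scanner drift, breathing, heartbeat and changes of arousal produce noise with long memory, near-periodic components and bursts. Such noise is hard to model, and an error in the model passes directly into the ceiling.

### Measuring explainable variance without a noise model

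Benjamini and Yu (2013) proposed to rely on a symmetry of the noise instead of a model. They permute the data in a way that preserves the noise covariance, for example by reversing time, and compare the variance between images before and after. This gives an unbiased estimate of the signal variance for every stationary noise. They prove consistency under a further condition, that the dependence decays. They ask how permutations should be chosen and how several should be combined. Behind these questions is a more basic one: how much can be learned about the signal from the symmetry itself?

Other work does not answer it. The usual ceiling estimators compare independent repetitions [Sahani and Linden (2003), Schoppe et al. (2016); see Lage-Castellanos et al. (2019) for fMRI]. Their recent analysis by Maier et al. (2026) assumes independence between repetitions and summable autocovariances within them. General results on variance components, such as those of Dicker and Erdogdu (2017) and Kline, Saggio and Sølvsten (2020), also rest on independence. Complete randomization makes any noise exchangeable, but the resulting guarantee is an average over presentation orders. It does not cover the particular order that an experiment uses, and often reuses. Closest to our assumptions is the shift test of Harris (2020), which is valid for every stationary series. That test concerns the absence of a signal, and comes with no estimate or power guarantee.

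We prove that stationarity alone permits estimation at the same rate as independent Gaussian noise, under a condition on the design that can be checked by counting lags. To our knowledge even consistency was unknown in this generality. The difficulty is that stationary noise can imitate the signal exactly, since a randomly shifted copy of the signal is stationary. The proof must show that no noise can imitate the signal at many shifts at once.

The estimator has two ingredients. First, we add artificial noise that turns the signal into white noise when the hypothesized signal variance is correct. Second, we regress the data on the responses at its own repeats, under all shifted versions of the design at once, with a ridge penalty. The coefficient of the true design reacts to an error in the hypothesized variance. When there is no error, it is one of many coefficients that play the same role and have a bounded sum of squares, so it is small.

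Both ingredients have precedents. Artificial noise is used in exact tests for variance components [Öfversten (1993)] and in simulation-extrapolation [Cook and Stefanski (1994)]. Regressing observations on their neighbors is the Gaussian case of pseudo-likelihood [Besag (1975)]. What is new is their combination, and Lemma 1, which controls the regression for every data vector.

Section 2 sets up the model. Section 3 defines the estimator and states the main theorem, and Section 4 applies it to prediction accuracy. Section 5 gives lower bounds and treats general aperiodic designs. Section 6 is a discussion. The proofs are in the supplementary material that follows.

## 2. Preliminaries

### 2.1. The model

Each of $m\ge2$ images is shown $n\ge2$ times, in $T=mn$ time slots. Slot $t$ shows image $h(t)$, and the design matrix $X$ has entries $X_{tj}=1\{h(t)=j\}$. The design is fixed. We observe
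$$Y=XA+\varepsilon .$$
The effects $A_1,\dots,A_m$ are i.i.d. with mean zero and variance $\theta=\sigma_A^2\ge 0$, the *signal variance*. They need not be normal. We assume only that $\mathbb E A_j^4\le\beta\theta^2$ for a constant $\beta\geq3$. The noise $\varepsilon$ is independent of $A$.

Put $K=XX'$. Its diagonal entries equal one and $0\preceq K\preceq nI$. A *repeat pair* is a pair $\{t,u\}$ of distinct slots with $h(t)=h(u)$, and its *lag* is $|t-u|$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm.

### 2.2. Noise-conserving windows

A time shift is not a permutation of a finite record. To handle the edges exactly, we replace permutations by windows.

**Definition 1.** A *window* of length $N$ is an injective map $g:\{1,\dots,N\}\to\{1,\dots,T\}$. Write $\varepsilon\circ g=(\varepsilon_{g(1)},\dots,\varepsilon_{g(N)})$. Windows $g_1,\dots,g_L$ of length $N$ are *noise conserving* if the vectors $\varepsilon\circ g_1,\dots,\varepsilon\circ g_L$ have the same distribution.

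There are three main examples.

1. *Stationary time series.* Take $N=T-L+1$ and $g_x(t)=t+x-1$. Throughout, stationary means strictly stationary.
2. *Stationary spatial fields.* Take translates of a box.
3. *Permutation symmetries.* Take $N=T$ and any permutations that preserve the law of $\varepsilon$.

### 2.3. The collision rate

Fix $\gamma\in(0,1]$ and a set $\mathcal E$ of at least $\gamma T$ repeat pairs, all lying in the range of every window. Let $M_x$ be the symmetric $N\times N$ matrix that shows these pairs as they appear in window $x$:
$$(M_x)_{tu}=1\big\{\{g_x(t),g_x(u)\}\in\mathcal E\big\}.$$

**Definition 2.** The *collision rate* is
$$\pi=\max_{t,u}\frac1L\sum_{x=1}^L(M_x)_{tu}.$$

The collision rate is known to the experimenter. It is small when different windows place the repeats at different pairs of positions. Averaging over $t,u$ gives $\pi\ge2\gamma/N$. Since a slot belongs to fewer than $n$ repeat pairs, we also have $N\ge2\gamma T/n$. We set
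$$\kappa=L\max(\pi,1/N),\qquad\text{so that}\qquad \kappa/L\le\pi/\gamma. \tag{2.1}$$
Unless stated otherwise, $C$ denotes a constant that depends only on $n,\beta,\gamma$ and may change from line to line.

## 3. Ridge shuffle estimators for the signal variance

### 3.1. Ridge contrasts

The classical measure of agreement between repeats is the quadratic form $z'M_xz$. Noise can make it large for many $x$ at once. We modify it so that this cannot happen. For $z\in\mathbb R^N$ and $\lambda>0$ let
$$\eta(z)=\arg\min_{\eta\in\mathbb R^L}\Big\{\Big\|z-\sum_{x=1}^L\eta_xM_xz\Big\|^2+\lambda\|\eta\|^2\Big\},\qquad F_x(z)=\lambda\,\eta_x(z).$$
We call $F_x$ a *ridge contrast*. It tends to $z'M_xz$ as $\lambda\to\infty$.

**Lemma 1.** *Put $b=n\sqrt{\kappa/\lambda}$ and $\rho=b\|z\|$. For every $z\in\mathbb R^N$ and every $x$:*

(a) $\sum_{x=1}^LF_x(z)^2\le\lambda\|z\|^2$;

(b) $\|\tfrac12\nabla^2F_x(z)-M_x\|_*\le7nN(\rho+\rho^2)$;

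(c) *if $\sum_t|v_t|\le n$, the directional derivatives satisfy $|\partial_v^kF_x(z)|\le Cb^{k-2}(1+\rho)^2$ for $k=0,1,2,3$.*

By (a), most ridge contrasts are small, whatever the data. By (b), each one responds to added Gaussian variation nearly as the quadratic form does. Part (c) will let us dispense with normality of the effects.

### 3.2. The estimator

Let $X_x$ consist of rows $g_x(1),\dots,g_x(N)$ of $X$, and put $K_x=X_xX_x'$. Take $\xi_x\sim\mathcal N(0,(n+1)I-K_x)$, independent of the data. For $y\in\mathbb R^N$ and $s\ge0$ define
$$\Psi_x(s;y,\lambda)=\mathbb E\,F_x(y+\sqrt s\,\xi_x).$$
At the true value $s=\theta$, the vector $X_xA+\sqrt s\,\xi_x$ has covariance $(n+1)\theta I$, which does not depend on the design. For a scale $V>0$ we use the penalty
$$\lambda_V=\Lambda\kappa NV,\qquad\Lambda=2400\,n^7/\gamma^2 .$$

**Lemma 2.** *If $\|y\|^2\le NV$, then $\partial_s\Psi_x(s;y,\lambda_V)\le-\gamma N$ for $0<s\le2V$.*

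**Definition 3.** For each $x$, let $y=Y\circ g_x$ and let $V$ be the smallest number $2^k$, $k\in\mathbb Z$, with $V\ge\|y\|^2/N$. Let $\hat\theta_x$ minimize $|\Psi_x(s;y,\lambda_V)|$ over $0\le s\le2V$. If $y=0$, put $\hat\theta_x=0$. The *ridge shuffle estimator* is
$$\hat\theta=\frac1L\sum_{x=1}^L\hat\theta_x .$$

By Lemma 2 the minimizer is unique, and its error is controlled by the size of $\Psi_x$ at the true value. The next lemma bounds that size using a random vector that is the same for all windows.

**Lemma 3.** *Fix $w\in\mathbb R^N$ with $\tau_w=\theta+\|w\|^2/N>0$, and let $\lambda=\lambda_V$ with $\tau_w/2\le V\le3\tau_w$. If $z\sim\mathcal N(w,(n+1)\theta I)$, then*
$$\mathbb E\,\Psi_x(\theta;w+X_xA,\lambda)^2\le 3\,\mathbb E F_x(z)^2+CN\tau_w^2 .$$

These lemmas give the main result.

**Theorem 1.** *Suppose only that the windows are noise conserving. Let $\tau=\theta+\|\varepsilon\|^2/T$ and $\mu_4=\max_t\mathbb E\varepsilon_t^4\le\infty$. Then, with $0/0=0$,*

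(a) $\mathbb E(\hat\theta-\theta)^2\le C\pi(\theta^2+\mu_4)$;

(b) $\mathbb E[(\hat\theta-\theta)^2/\tau^2]\le C\pi$;

(c) $\mathbb P\big(|\hat\theta-\theta|>s\|Y\|^2/T\big)\le C\pi/s^2$ *for $0<s\le1$.*

For time series the collision rate is governed by the lags.

**Corollary 1.** *Let $\delta\in(0,1]$. Suppose that the design has a set of at least $\delta T$ repeat pairs in which no lag occurs more than $k$ times. There is a choice of shift windows and of $\mathcal E$, depending only on the design, such that for every stationary noise*
$$\mathbb E(\hat\theta-\theta)^2\le C(n,\beta,\delta)\,\frac kT\,(\theta^2+\mathbb E\varepsilon_1^4).$$
*Parts (b) and (c) of Theorem 1 also hold with $k/T$ in place of $\pi$. For $m\ge8$, the hypothesis holds with $k=1$ and $\delta=1/(32n)$ for all but a fraction $e^{-\lfloor m/8\rfloor/4}$ of the presentation orders.*

**Remarks.**

1. By (c), the interval $\hat\theta\pm(C\pi/p)^{1/2}\|Y\|^2/T$ has coverage at least $1-p$ whenever $p\ge C\pi$. For $k=1$ its length is of order $T^{-1/2}$ relative to the power of the data. The noise may have infinite variance.
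2. Normal effects also allow a test that involves no constants. Draw $x$ uniformly and put $z=Y\circ g_x+\sqrt s\,\xi_x$. If $s=\theta$, then $z$ is independent of $x$. Hence the fraction of indices $x'$ with $|F_{x'}(z)|\ge|F_x(z)|$ is a valid $p$-value for the hypothesis $\theta=s$, for any fixed penalty.
3. The proof shows that one uniformly chosen $\hat\theta_x$ obeys the same bounds as $\hat\theta$. Computing it is a monotone problem in one variable, and $\Psi_x$ can be approximated by simulating ridge regressions.

## 4. Evaluating prediction under arbitrary noise

Let $\mathrm{MS}_{\rm bet}(Y)$ be the sample variance of the image averages $\bar Y_1,\dots,\bar Y_m$. The explainable variance is $\omega^2=\theta/\mathbb E\,\mathrm{MS}_{\rm bet}(Y)$.

Without ergodicity, one recording cannot reveal the denominator of $\omega^2$. For example, noise that vanishes with probability $1/2$ and is otherwise white cannot be reliably told from no noise. A prediction model, however, is scored on the recording that was made. The relevant ceiling is therefore
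$$\omega_\varepsilon^2=\frac{\theta}{\mathbb E[\mathrm{MS}_{\rm bet}(Y)\mid\varepsilon]}=\frac{\theta}{\theta+\mathrm{MS}_{\rm bet}(\varepsilon)} .$$
A still more direct target is $\operatorname{Corr}^2[f^*]$, the squared sample correlation between $(A_j)$ and $(\bar Y_j)$. This is the score that the ideal predictor $f^*$, which knows the effects, attains on these data. We estimate both by
$$\hat\omega^2=\min\{1,\hat\theta/\mathrm{MS}_{\rm bet}(Y)\},$$
setting undefined ratios equal to one.

**Corollary 2.** *In the setting of Theorem 1, if $\theta>0$, then*
$$\mathbb E(\hat\omega^2-\omega_\varepsilon^2)^2+\mathbb E\big(\hat\omega^2-\operatorname{Corr}^2[f^*]\big)^2\le C\pi(1+\mu_4/\theta^2).$$

For almost every design, then, the accuracy of the ideal predictor can be estimated at rate $T^{-1/2}$ without a model for either the responses or the noise. When $\mathrm{MS}_{\rm bet}(\varepsilon)$ concentrates at its mean, $\omega^2_\varepsilon$ is also close to $\omega^2$.

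## 5. The role of the design

### 5.1. Lower bounds

Let $\mathcal P$ be the class of models with $\theta\le1$, $\mathbb EA_j^4\le\beta\theta^2$, and centered stationary noise with $\mathbb E\varepsilon_1^4\le3$. The minimax risk of a design is
$$R(X)=\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E(\tilde\theta-\theta)^2 .$$
Say that $X$ has *period* $q$ if it consists of $T/q$ consecutive blocks of length $q$ that follow the same schedule with disjoint sets of images. Every design has period $T$.

**Theorem 2.**

(a) *If $X$ has period $q$, then $R(X)\ge1/(4q)$. In particular, $R(X)\ge1/(4T)$ for every design.*

(b) *Replace stationarity in $\mathcal P$ by the assumption that the noise has a Toeplitz covariance and a law invariant under time reversal. Then the minimax risk is at least $1/(16n^2)$ for every design.*

(c) *Let $n=2$ and $h(t)=h(T+1-t)$. Then $R(X)\le C/T$, but every quadratic estimator $Y'QY$ has maximum risk at least $1/8$ over $\mathcal P$.*

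Part (a) and Corollary 1 show that $R(X)$ has exact order $1/T$ for almost every design. They also show that the dependence on $\pi$ in Theorem 1 is sharp. Indeed, let each block of length $q$ show $q/2$ images forward and then backward. Each lag that occurs does so $T/q$ times, so $R(X)$ has exact order $1/q$.

Part (b) shows that the assumptions that make the reversal shuffle unbiased do not allow uniformly consistent estimation by any method. Part (c) covers every unbiased shuffle estimator and every fixed linear combination of them. An optimal way of combining shuffles must therefore, in general, be nonlinear.

### 5.2. Aperiodic designs

Corollary 1 gives nothing when a few lags carry almost all repeats. Consistency nevertheless extends to such designs if they are aperiodic. Benjamini and Yu measure how well a permutation $P$ mixes the images by
$$\alpha(X,P)=\frac{n^{-2}\operatorname{tr}(KPKP')-1}{m-1},$$
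and obtain an unbiased estimator when $\alpha<1$. The same constant gives a condition for consistency. Let $P_q$ be the cyclic shift by $q$ slots.

**Theorem 3.** *Fix $n$, and let $X_T$ be designs with $T\to\infty$. If*
$$\sup_{q\ge1}\ \limsup_{T\to\infty}\ \alpha(X_T,P_q)<1,$$
*then $R(X_T)\to0$.*

A design with period $q$ has $\alpha(X,P_q)=1$, so by Theorem 2(a) the condition cannot be dropped.

## 6. Discussion

We have shown that a symmetry of the noise gives more than unbiasedness. When there are enough symmetries, and they move the repeats to different places, they determine the signal variance at the parametric rate with no assumption on the strength of the dependence.

The results concern rates as the number of images grows with $n$ fixed. The constants are crude, especially in $n$, and we do not recommend the stated $\Lambda$ as a practical tuning. The estimator need not be unbiased, and we have not studied it on data. The optimal dependence on $n$ and the exact order of $R(X)$ for every design remain open.

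### Choice of design

The theory suggests spreading the repeats over many lags. For a fixed number of separately calibrated sessions, each with its own images, Corollary 1 can be applied within sessions and the estimates averaged. Running one short schedule again and again with new images is different. By Theorem 2(a), no number of such blocks drives the worst-case error to zero unless more than stationarity is assumed.

## Supplementary material: proofs

### S.1. Proof of Lemma 1

Write $M(\eta)=\sum_x\eta_xM_x$, and let $Z(v)$ be the $N\times L$ matrix with columns $M_xv$. Then $Z(v)\eta=M(\eta)v$ and $Z(v)'v_1=Z(v_1)'v$. Each $M_x$ has row sums at most $n$, so $\|M_x\|\le n$ and $\|M_x\|_F\le n\sqrt N$.

For a basis vector $e_t$, the matrix $Z(e_t)$ is nonnegative, with column sums at most $n$ and row sums at most $\kappa$. Hence $\|Z(e_t)\|\le\sqrt{n\kappa}\le n\sqrt\kappa$. Summing over $t$ gives the first bound below, and $L\le\kappa N$ gives the second:
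$$\|M(\eta)\|_F\le n\sqrt{\kappa N}\,\|\eta\|,\qquad\|Z(v)\|_F\le n\sqrt{\kappa N}\,\|v\|. \tag{S.1}$$

Abbreviate $Z=Z(z)$ and $\eta=\eta(z)$, and put
$$H=(Z'Z+\lambda I)^{-1},\quad S=(I+ZZ'/\lambda)^{-1},\quad W=I-M(\eta),\quad r=Wz .$$
The normal equation is $\lambda\eta=Z'r$, and $r=Sz$. The singular value decomposition of $Z$ gives
$$\|H\|\le\lambda^{-1},\quad\|ZH\|\le\lambda^{-1/2},\quad\|ZHZ'\|\le1,\quad\|S\|\le1. \tag{S.2}$$

*(a)* Comparison with $\eta=0$ gives $\|r\|^2+\lambda\|\eta\|^2\le\|z\|^2$. This proves (a), and also $\|r\|\le\|z\|$.

*(b)* Let dots denote derivatives along the line through $z$ in direction $v$. We have
$$\dot r=Wv-Z\dot\eta,\qquad\ddot r=-2M(\dot\eta)v-Z\ddot\eta .$$
Differentiating the normal equation once and twice yields
$$\dot\eta=Dv,\quad D=H\big(Z(r)'+Z'-Z'M(\eta)\big),\qquad\ddot\eta=2H\big(Z(v)'\dot r-Z'M(\dot\eta)v\big).$$
Put $\zeta=\lambda He_x$ and $Q=M(\zeta)$. Then
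$$\tfrac12\ddot F_x=v'Q\dot r-(Qz)'M(\dot\eta)v=v'\big[Q-QM(\eta)-QZD-Z(Qz)D\big]v. \tag{S.3}$$
Thus $\frac12\nabla^2F_x$ is the symmetric part of the matrix in brackets.

Let $a=\sqrt N\rho$. By (a) and (S.1), $\|M(\eta)\|_F\le a$, and both $\|Z\|_F$ and $\|Z(r)\|_F$ are at most $a\sqrt\lambda$. By (S.2),
$$\|D\|_F\le3a/\sqrt\lambda,\qquad\|ZD\|_F\le3a .$$
Next, $\zeta-e_x=-HZ'M_xz$ has norm at most $n\|z\|/\sqrt\lambda$. Therefore
$$\|Q-M_x\|_F\le na,\qquad\|Q\|_F\le n(\sqrt N+a).$$
Finally, $Qz=Z\zeta=SM_xz$ has norm at most $n\|z\|$, so $\|Z(Qz)\|_F\le na\sqrt\lambda$.

The nuclear norm of a product is at most the product of the Frobenius norms, and symmetrization does not increase it. So (S.3) gives
$$\|\tfrac12\nabla^2F_x-M_x\|_*\le na\sqrt N+4na(\sqrt N+a)+3na^2\le7nN(\rho+\rho^2).$$

*(c)* We have $F_x(z)=z'M_xSz$. The matrix $S$ is the upper left block of $(I+\Omega(z))^{-1}$, where
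$$\Omega(z)=\lambda^{-1/2}\begin{pmatrix}0&Z(z)\\-Z(z)'&0\end{pmatrix}.$$
Since $\Omega(z)$ is skew-symmetric, this inverse has norm at most one. Since $\Omega$ is linear and $\|\Omega(v)\|\le nb$, differentiating the inverse gives $\|\partial_v^jS\|\le j!(nb)^j$. The product rule now bounds $|\partial_v^kF_x|$ by $C(b^k\|z\|^2+b^{k-1}\|z\|+b^{k-2})$. ∎

### S.2. Proof of Lemma 2

Let $\Gamma=(n+1)I-K_x$. Then $\|\Gamma\|\le2n$ and $\operatorname{tr}\Gamma=nN$. The matrix $M_x$ has zero diagonal and is supported on repeat pairs, so
$$\operatorname{tr}(\Gamma M_x)=-2|\mathcal E|\le-2\gamma N .$$
Put $z=y+\sqrt s\,\xi_x$. Gaussian integration by parts, which the polynomial bounds in Lemma 1 justify, gives
$$\partial_s\Psi_x=\mathbb E\operatorname{tr}\big(\Gamma\,\tfrac12\nabla^2F_x(z)\big)\le-2\gamma N+14n^2N\,\mathbb E(\rho+\rho^2).$$
Here $\mathbb E\|z\|^2=\|y\|^2+snN\le3nNV$, so $\mathbb E\rho^2\le3n^3/\Lambda\le(\gamma/(28n^2))^2$. The last term in the display is therefore at most $\gamma N$. ∎

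### S.3. Proof of Lemma 3

We replace the effects by normal ones, following Lindeberg's method [see Chatterjee (2006)], with a random interpolation as in Knowles and Yin (2017). The replacement error involves a gradient that Lemma 1 does not control well enough. We absorb it by varying the Gaussian smoothing along the interpolation.

The case $\theta=0$ is trivial. Multiplying $z$ by $c$ and $\lambda$ by $c^2$ multiplies $F_x$ by $c^2$, so we may assume $\tau_w=1$. Then $\theta\le1$, and $b\sqrt N$ lies between two positive constants. Discard the images absent from window $x$, and let $v_j$ be the remaining columns of $X_x$. There are at most $N$ of them. They have disjoint supports and at most $n$ ones each.

*Step 1: the interpolation.* Let $G_j$ be i.i.d. $\mathcal N(0,\theta)$. For $u\in[0,1]$, let $A_j^u$ equal $A_j$ with probability $u$ and $G_j$ otherwise, independently over $j$. Let $(B_t)_{0\le t\le1}$ be Brownian motion in $\mathbb R^N$ with covariance $\theta tI$, and let $\xi\sim\mathcal N(0,\theta(nI-K_x))$. All sources of randomness are independent. Define
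$$f_t(y)=\mathbb EF_x(y+\xi+B_1-B_t),\qquad y^{u,t}=w+X_xA^u+B_t,\qquad\Phi(u,t)=\mathbb Ef_t(y^{u,t})^2 .$$
Then $\Phi(1,0)$ is the left side of the lemma. Since $X_xG+B_1+\xi\sim\mathcal N(0,(n+1)\theta I)$, Jensen's inequality gives $\Phi(0,1)\le\mathbb EF_x(z)^2$.

By Lemma 1(c), if $v$ is a basis vector or one of the $v_j$, then
$$|\partial_{v}^kf_t(y)|\le CN^{1-k/2}(1+\|y\|^2/N),\qquad0\le k\le3. \tag{S.4}$$
So four moments of the effects make all the expectations below finite. Given $A^u$, the process $f_t(y^{u,t})$ is a martingale in $t$, and Itô's isometry gives
$$\partial_t\Phi=\theta\,\mathbb E\|\nabla f_t(y^{u,t})\|^2. \tag{S.5}$$
Also, $\Phi$ is a polynomial in $u$ whose coefficients are continuously differentiable in $t$. Put $y_j=y^{u,t}-A_j^uv_j$, which is independent of $(A_j,G_j,A_j^u)$, and $\psi_j(s)=f_t(y_j+sv_j)$. Then
$$\partial_u\Phi=\sum_j\mathbb E\big[\psi_j(A_j)^2-\psi_j(G_j)^2\big].$$

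*Step 2: one replacement.* Let $U_j=1+\|y_j\|^2/N$, so that $\mathbb EU_j^2\le C$. Define the remainders
$$R_2(s)=\psi_j(s)-\psi_j(0)-\psi_j'(0)s,\qquad R_3(s)=R_2(s)-\tfrac12\psi_j''(0)s^2 .$$
For all real $s$,
$$|R_2(s)|\le CU_js^2,\qquad|R_3(s)|\le CU_j|s|^3/\sqrt N .$$
For $|s|\le2\sqrt N$ this follows from Taylor's theorem and (S.4). For larger $|s|$, (S.4) bounds every term in the definitions by $CU_js^2$, which suffices.

Now $\psi_j(s)^2$ equals a quadratic polynomial in $s$ plus
$$2\psi_j(0)R_3(s)+2\psi_j'(0)sR_2(s)+R_2(s)^2 .$$
The polynomial has the same mean at $A_j$ as at $G_j$. Both variables have third absolute moment at most $C\sqrt\theta$ and fourth moment at most $C$. The Cauchy–Schwarz inequality gives
$$\partial_u\Phi\le C\sum_j\Big[\big(\mathbb E\psi_j(0)^2/N\big)^{1/2}+\big(\theta\,\mathbb E\psi_j'(0)^2\big)^{1/2}+1\Big]. \tag{S.6}$$

*Step 3: closing the inequality.* The event $|A_j^u|\le2$ has probability at least $3/4$ and is independent of $y_j$. On this event, (S.4) gives
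$$|\psi_j(0)|\le|f_t(y^{u,t})|+C\sqrt NU_j,\qquad|\psi_j'(0)|\le|v_j'\nabla f_t(y^{u,t})|+CU_j .$$
Square and take expectations over the event. Using $\sum_jv_jv_j'\preceq nI$ and (S.5), we get
$$\mathbb E\psi_j(0)^2\le C(\Phi+N),\qquad\theta\sum_j\mathbb E\psi_j'(0)^2\le C(\partial_t\Phi+N).$$
Substituting in (S.6), and applying Cauchy–Schwarz to the sum over $j$, yields
$$\partial_u\Phi\le C\sqrt N\,(\Phi+\partial_t\Phi+N)^{1/2}\le\Phi+\partial_t\Phi+CN .$$
Hence $\phi(u)=\Phi(u,1-u)$ satisfies $\phi'\le\phi+CN$. Gronwall's inequality gives $\Phi(1,0)\le e\,(\Phi(0,1)+CN)$. ∎

### S.4. Proofs of Theorem 1 and Corollary 1

For fixed $w\in\mathbb R^N$, let $r_x(w)$ be the mean squared error of $\hat\theta_x$ when the data in window $x$ are $y=w+X_xA$. We first prove that
$$\frac1L\sum_{x=1}^Lr_x(w)\le C\pi\tau_w^2\qquad\text{for every }w. \tag{S.7}$$
If $\tau_w=0$, then $\hat\theta_x=\theta=0$. Suppose $\tau_w>0$ and put $\hat\tau=\|y\|^2/N$. From
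$$\|y\|^2=\|w\|^2+\sum_j\big(2A_jv_j'w+\|v_j\|^2A_j^2\big)$$
we obtain
$$\mathbb E\hat\tau=\tau_w,\qquad\operatorname{var}\hat\tau\le\frac{8n\theta\|w\|^2+2n\beta\theta^2N}{N^2}\le\frac{C\tau_w^2}N. \tag{S.8}$$

If $|\hat\tau-\tau_w|>\tau_w/2$, we use $0\le\hat\theta_x\le4\hat\tau$ to get
$$|\hat\theta_x-\theta|\le\tau_w+4\hat\tau\le14|\hat\tau-\tau_w| .$$
This event contributes at most $C\tau_w^2/N$ to $r_x(w)$.

Otherwise $V$ belongs to the set $\mathcal V$ of powers of two in $[\tau_w/2,3\tau_w]$. This set has at most three elements and does not depend on $x$. Also $\theta\in[0,2V]$. By Lemma 2, $\Psi_x$ is decreasing on this interval, so its value at $\hat\theta_x$ lies between $0$ and its value at $\theta$. The bound on the slope then gives
$$\gamma N|\hat\theta_x-\theta|\le|\Psi_x(\theta;y,\lambda_V)| .$$
Consequently,
$$r_x(w)\le\frac1{\gamma^2N^2}\sum_{V\in\mathcal V}\mathbb E\,\Psi_x(\theta;w+X_xA,\lambda_V)^2+\frac{C\tau_w^2}N .$$
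Apply Lemma 3 and average over $x$. The law of $z$ in that lemma does not depend on $x$, so Lemma 1(a) gives, for each $V\in\mathcal V$,
$$\frac1L\sum_x\mathbb EF_x(z)^2\le\frac{\lambda_V\,\mathbb E\|z\|^2}L\le C\frac\kappa LN^2\tau_w^2 .$$
The left side of (S.7) is thus at most $C\tau_w^2(\kappa/L+1/N)$. By (2.1), this proves (S.7).

*Proof of Theorem 1.* The noise is independent of $A$, and each $\varepsilon\circ g_x$ has the law of $w=\varepsilon\circ g_1$. By convexity and (S.7),
$$\mathbb E(\hat\theta-\theta)^2\le\frac1L\sum_x\mathbb E\,r_x(\varepsilon\circ g_x)=\mathbb E\,\frac1L\sum_xr_x(w)\le C\pi\,\mathbb E\tau_w^2\le C\pi(\theta^2+\mu_4).$$
This is (a). For (b), note that $\tau_{\varepsilon\circ g_x}\le(T/N)\tau\le C\tau$, and repeat the argument with $r_x(w)/\tau_w^2$ in place of $r_x(w)$.

For (c), apply (S.8) to the whole record, conditionally on $\varepsilon$. This gives $\mathbb P(\|Y\|^2/T<\tau/2)\le C/T\le C\pi$. By (b) and Markov's inequality, $\mathbb P(|\hat\theta-\theta|>s\tau/2)\le C\pi/s^2$. Add the two bounds. ∎

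*Proof of Corollary 1.* Use shift windows with $L=\lceil\delta T/(4n)\rceil$. From the given pairs remove those that meet the first or last $L-1$ slots, and call the remaining set $\mathcal E$. At most $2n(L-1)\le\delta T/2$ pairs are removed, so we may take $\gamma=\delta/2$. For fixed $t,u$, the pairs $\{g_x(t),g_x(u)\}$ are distinct and have the same lag. At most $k$ of them lie in $\mathcal E$, so $\pi\le k/L\le4nk/(\delta T)$. Theorem 1 applies.

For the last claim, put $\ell=\lfloor m/8\rfloor$. Generate a uniform order by first placing two presentations of each of the images $1,\dots,\ell$, one presentation at a time. Each second presentation has at least $T-2\ell\ge7T/8$ free slots. At most $2\ell\le T/8$ of these reproduce an earlier lag. The number of reproduced lags is therefore stochastically dominated by a $\mathrm{Binomial}(\ell,1/7)$ variable. By Hoeffding's inequality, with probability at least $1-e^{-\ell/4}$ there are at least $\ell/2\ge T/(32n)$ different lags. ∎

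### S.5. Proof of Corollary 2

For $0\le a\le b$, $b>0$ and $a_1,b_1\ge0$,
$$\big|\min(1,a_1/b_1)-a/b\big|\le\big(|a_1-a|+|b_1-b|\big)/b. \tag{S.9}$$
To see this, multiply by $b$ and treat the cases $a_1<b_1$ and $a_1\ge b_1$ separately.

Condition on $\varepsilon$. Let $s_A^2$, $s_\varepsilon^2$ and $s_{A\varepsilon}$ be the sample variances and covariance of $(A_j)$ and of the noise averages $(\bar\varepsilon_j)$. Take $a=\theta$, $b=\theta+s_\varepsilon^2$ and
$$b_1=\mathrm{MS}_{\rm bet}(Y)=s_A^2+2s_{A\varepsilon}+s_\varepsilon^2 .$$
We have $\mathbb E(s_A^2-\theta)^2\le C\theta^2/m$ and $\mathbb Es_{A\varepsilon}^2=\theta s_\varepsilon^2/(m-1)$. Hence $\mathbb E(b_1-b)^2\le Cb^2/m$. Since $b\ge\theta$ and $1/m\le C\pi$, the bound for $\hat\omega^2-\omega_\varepsilon^2$ follows from (S.9) with $a_1=\hat\theta$ and Theorem 1(a).

Next, $\operatorname{Corr}^2[f^*]=a_1/b_1$ with $a_1=s_A^2+2s_{A\varepsilon}+s_{A\varepsilon}^2/s_A^2$. The event $s_A^2<\theta/2$ has probability at most $C/m$. Off this event, Cauchy–Schwarz gives
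$$(s_{A\varepsilon}^2/s_A^2)^2\le2s_{A\varepsilon}^2s_\varepsilon^2/\theta,$$
and the right side has conditional mean at most $Cb^2/m$. Thus (S.9) gives $\mathbb E(\operatorname{Corr}^2[f^*]-\omega_\varepsilon^2)^2\le C/m$. The triangle inequality completes the proof. ∎

### S.6. Proof of Theorem 2

Suppose that two models with signal variances $0$ and $\theta_1$ have laws satisfying $\mathbb P_0\ge p\,\mathbb P_1$. Since $\tilde\theta^2+(\tilde\theta-\theta_1)^2\ge\theta_1^2/2$, every estimator has risk at least $p\theta_1^2/4$ in one of them.

*(a)* Continue the schedule periodically over $\mathbb Z$, with independent standard normal effects, and call the resulting signal $(S_t)$. Let $U$ be independent of it and uniform on $\{0,\dots,q-1\}$. Then $\varepsilon_t=S_{t+U}$ is stationary with standard normal marginals. Let $\mathbb P_0$ have this noise and no signal. Let $\mathbb P_1$ have standard normal effects and no noise. The event $U=0$ shows that $\mathbb P_0\ge\mathbb P_1/q$.

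*(b)* Let $\mathbb P_0$ have no signal, and let its noise be the equal mixture of $\mathcal N(0,K/n)$, $\mathcal N(0,I-K/n)$ and their two time reversals. This noise has covariance $I/2$, fourth moments at most $3$, and a reversal-invariant law. Let $\mathbb P_1$ have normal effects with variance $1/n$ and no noise. Then $\mathbb P_0\ge\mathbb P_1/4$.

*(c)* The $T/2$ repeat pairs have different lags, so Corollary 1 gives the upper bound. Here $K=I+J$, where $J$ reverses time. Take no signal and the stationary noise
$$\varepsilon_t=\sqrt2\cos\big(\nu\,(t-\tfrac{T+1}2)+\varphi\big),$$
where $\nu,\varphi$ are independent and uniform on $[0,2\pi]$. Then $\mathbb E[\varepsilon\varepsilon'\mid\varphi]=I+\cos(2\varphi)J$. If $Y'QY$ has maximum risk $r$, Jensen's inequality gives
$$(\operatorname{tr}Q)^2+\tfrac12(\operatorname{tr}QJ)^2\le r,\qquad\text{hence}\qquad|\operatorname{tr}QK|\le\sqrt{3r}.$$
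The model with $\theta=1$ and no noise gives $|\operatorname{tr}QK-1|\le\sqrt r$. So $r\ge(1+\sqrt3)^{-2}>1/8$. ∎

### S.7. Proof of Theorem 3

We use a theorem of Helson (1953): *if the Fourier coefficients of a finite complex measure on the circle take only the values $0$ and $1$, they differ from a periodic sequence on $\mathbb Z$ in finitely many places.* Related rigidity arguments for stationary processes appear in Borichev, Sodin and Weiss (2017).

Call a repeat pair $\{t,u\}$ with $t,u\le T-q$ *broken by $q$* if $\{t+q,u+q\}$ is not a repeat pair. Expanding the trace in $\alpha$ shows that the number of broken pairs is within $nq$ of $\frac12n^2(m-1)(1-\alpha(X_T,P_q))$. So there is $\delta\in(0,1]$ such that
$$\text{for every }q,\text{ at least }\delta T\text{ pairs are broken by }q\text{ when }T\text{ is large.} \tag{S.10}$$
Suppose that $R(X_T)\ge c>0$ along a subsequence. We work along it and contradict (S.10).

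*Step 1: a few lags carry most repeats.* There are at most $nT$ repeat pairs. Hence a lag outside the $k$ most frequent occurs at most $nT/k$ times. If such lags carry at least $\delta T/2$ pairs, Corollary 1 gives $R(X_T)\le C(n,\beta,\delta)/k$. Fix $k$ so large that this bound is below $c$. Then the $k$ most frequent lags carry all but $\delta T/2$ pairs.

*Step 2: each lag gives Fourier coefficients of a bounded measure.* For a lag $d$, put $\chi(t)=1\{h(t)=h(t+d)\}$ for $1\le t\le T-d$. Let $a_t$ be real weights with $\sup_\nu|\sum_ta_te^{it\nu}|\le1$, so that $\sum a_t^2\le1$. We claim that throughout $\mathcal P$,
$$\mathbb E\Big(\sum_ta_tY_tY_{t+d}-\theta\sum_ta_t\chi(t)\Big)^2\le C. \tag{S.11}$$
Expand the product $Y_tY_{t+d}$.

- The sequence $\varepsilon_t\varepsilon_{t+d}$ is stationary with second moment at most $3$. Herglotz's theorem, applied to its uncentered second moments, gives $\mathbb E(\sum a_t\varepsilon_t\varepsilon_{t+d})^2\le3$.
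- Each of the two cross terms has second moment at most $n\theta\,\mathbb E\varepsilon_1^2\sum a_t^2\le C$.
- The signal term $\sum a_tA_{h(t)}A_{h(t+d)}$ has mean $\theta\sum a_t\chi(t)$. Each summand shares an effect with at most $4n$ summands, so its variance is at most $C\sum a_t^2$.

This proves (S.11). If $\sum a_t\chi(t)\neq0$, dividing by it gives an estimator of $\theta$. Since $R(X_T)\ge c$, we conclude that $|\sum a_t\chi(t)|\le C_0$, with $C_0$ independent of $T$, $d$ and the weights. For complex weights the bound is $2C_0$, by taking real and imaginary parts. By the Hahn–Banach and Riesz theorems, $\chi$ agrees on its domain with the Fourier coefficients of a measure of total variation at most $2C_0$.

*Step 3: the frequent lags are nearly periodic.* For each $i\le k$, consider the $i$th most frequent lag $d=d_i(T)$, and pass to further subsequences as needed. If $T-d$ stays bounded, this lag carries $o(T)$ pairs and can be ignored. Otherwise assume $T-d\to\infty$. Extend $\chi$ by zeros, and take $U$ uniform on $\{1,\dots,T-d\}$. Along a subsequence, the law of $(\chi(U+t))_{t\in\mathbb Z}$ converges to a shift-invariant law $\mathbb Q_i$ on $\{0,1\}^{\mathbb Z}$.

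For each $\ell$, consider the event that a sequence agrees on $[-\ell,\ell]$ with the coefficients of a measure of total variation at most $2C_0$. It depends on finitely many coordinates, so by Step 2 it has $\mathbb Q_i$-probability one. By weak-* compactness, $\mathbb Q_i$-almost every sequence is the full coefficient sequence of a measure. Helson's theorem shows that there are only countably many such sequences. So $\mathbb Q_i$ is purely atomic. An atom of a shift-invariant probability measure has a finite orbit, and is therefore periodic.

It follows that, for $q=\ell!$ with $\ell$ large, coordinates $0$ and $q$ differ with probability less than $\delta/(4k)$ under every $\mathbb Q_i$. Along our subsequence, the $k$ frequent lags then contribute at most $\delta T/4+o(T)$ pairs broken by $q$. The other lags contribute at most $\delta T/2$. This contradicts (S.10). ∎
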